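\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=25mm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ar}{\mathcal A}
\newcommand{\G}{\mathcal G}
\newcommand{\La}{\Lambda}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\med}{med}
\title{Finding ham-sandwich cuts in smoothed linear time\\ in every fixed dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

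\begin{abstract}
Any $d$ finite sets in $\R^d$ can be halved by one hyperplane, but the
general algorithms for finding it have an exponent that grows with $d$.
We prove that in every fixed dimension the smoothed complexity of this
problem is linear in the number of points. Let $N$ arbitrarily colored
points of the unit ball receive independent Gaussian perturbations of
standard deviation $\sigma\le1$. A deterministic algorithm, using real
arithmetic and integer parts, finds an exact cut of the perturbed sets in
expected time $O(N+\sigma^{-C})$, with constants depending only on $d$.
No separation, balance of sizes, or regularity of a limiting problem is
assumed. The algorithm searches among cells of hyperplanes over which the
graph of the mean test map has substantial area. The Borsuk--Ulam theorem
joins the coarsest scale to an exact cut by a chain of such cells. If there
are too many cells to follow this chain, the randomness of the input
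produces a cut in one of them.
\end{abstract}

\section{Introduction}
The ham-sandwich theorem provides a hyperplane halving each of $d$ finite
sets in $\R^d$. Its topological proof gives no useful bound on the work
needed to find this hyperplane. A proposed answer, on the other hand, can be
checked in time linear in the number $N$ of points. We ask whether, for
typical inputs, finding a cut is as cheap as checking one.

Musin~\cite{Musin} proposed smoothing the points and following a zero of a
Borsuk--Ulam homotopy. One step of his method costs $O(N)$. The total cost is
linear provided that the number of steps is bounded, and this is left as a
hypothesis on the path. Here we obtain a linear bound for randomly perturbed
inputs without any such hypothesis. We use two ingredients of his approach,
the connected zero set of an odd homotopy and region growing, in a different
algorithm.

\paragraph{Inputs covered by the result.}
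We work in the smoothed model of Spielman and Teng~\cite{ST}. An adversary
places $N$ points in the unit ball and colors them. Each point is then moved
by an independent Gaussian vector with covariance $\sigma^2I$, where
$0<\sigma\le1$. The algorithm sees only the moved points and must bisect them
exactly. For fixed $d$, Theorem~\ref{thm:main} bounds its expected number of
real operations by
\[
 O(N+\sigma^{-C}),\qquad C=C(d).
\]
The cost is therefore linear even for perturbations of size $N^{-\gamma}$,
with a small $\gamma=\gamma(d)>0$. The colors may have very different sizes,
consist of distant clusters, or all have the same distribution.

\paragraph{Why a regular path is not enough.}
The vector of imbalances of a hyperplane is the sum of a smooth mean and a
fluctuation that resembles a Brownian field. The adversary controls the mean,
and its zeros may be degenerate. For identical Gaussian colors they form a
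manifold of dimension $d-1$, and the expected number of exact cuts has order
$N^{(d-1)/2}$ (Example~\ref{ex:many}). In high dimension we thus cannot
examine all approximate cuts. Nor can we choose one arbitrarily, since
there may be no exact cut near it.

\paragraph{Few candidates and many candidates.}
We divide the space of hyperplanes into cells at all dyadic scales. Over a
cell, we rescale the graph of the mean so that the fluctuation has about
unit size. The cell is a candidate if the part of this graph that the
fluctuation can reach has substantial area.

Two facts about candidates complement each other. First, an odd homotopy can
be arranged to pass only near candidates. Hence a chain of candidates leads
from the coarsest scale to an exact cut, and region growing finds it when
candidates are few. Second, among many candidates some contain candidates of
a much finer scale. The loss in this passage does not depend on the ratio of
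the scales, so a bounded number of passages reaches an exact cut. In either
case, after one bucketing pass, the search has sublinear cost.

\paragraph{Relation to earlier algorithms and methods.}
Lo, Matou\v sek, and Steiger~\cite{LMS} solved the planar problem in linear
time. In higher dimensions their cost is that of constructing a level in an
arrangement in $\R^{d-1}$. This gives $O(N^{d-1-a(d)})$ with $a(d)\to0$ as
$d$ grows. Linear or nearly linear bounds are known for suitably separated
sets~\cite{LMS,SZ,Bereg}. If $d$ is part of the input, the problem is
PPA-complete~\cite{FG}, and a related decision problem is W[1]-hard with
respect to $d$~\cite{KTW}. We know of no earlier linear average or smoothed
bound for unseparated sets in dimension $d\ge3$. The smoothed analysis of
homotopies in~\cite{ADDYZ} concerns approximate solutions for smooth random
perturbations of a map, where the roughness described above is absent.

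Several ideas in the proof are classical. Homotopies through successively
finer grids go back to Eaves~\cite{Eaves}. Discarding parts of small area is
the idea of the Federer--Fleming deformation theorem~\cite{FF}; we implement
it with the Lov\'asz local lemma~\cite{EL}. Our second-moment argument is of
the kind used for Brownian motion with drift; see~\cite{PS}. Area is converted
into smooth patches by the Yomdin--Gromov lemma~\cite{Gromov,Burguet}.

Section~\ref{sec:model} states the theorem and the basic estimates.
Sections~\ref{sec:area} and~\ref{sec:chain} define the candidates and
construct the chain. Section~\ref{sec:many} treats the case of many
candidates, and Section~\ref{sec:algorithm} gives the algorithm and its cost.

\section{Perturbed point sets}\label{sec:model}
Throughout, $d\ge2$ is fixed. The input consists of the points
\begin{equation}\label{eq:input}
 X_j=z_j+\sigma Z_j,\qquad |z_j|\le1,\qquad 1\le j\le N,
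\end{equation}
where the $Z_j$ are independent standard Gaussian vectors in $\R^d$. The
indices are divided in advance into $d$ colors of sizes $n_i\ge1$. A
\emph{cut} is a hyperplane with at most $n_i/2$ points of color $i$ in each
open side, for every $i$. Arithmetic operations, comparisons, and integer
parts of numbers of size $N^{O(1)}$ have unit cost.

\begin{thm}[Smoothed linear time]\label{thm:main}
There are $\gamma,C>0$, depending only on $d$, and a deterministic algorithm
that returns a cut of every input. It is given neither $\sigma$ nor the
$z_j$. On the input~\eqref{eq:input} the following bounds hold uniformly in
the centers and the coloring.
\begin{enumerate}[label=\rm(\roman*)]
\item If $N^{-\gamma}\le\sigma\le1$, the cost is at most $CN$ with
probability $1-O(N^{-D})$, for every fixed $D$.
\item For every $0<\sigma\le1$, the expected cost is $O(N+\sigma^{-C})$.
\end{enumerate}
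\end{thm}

\begin{cor}[Independent samples]
If each color is sampled independently from a fixed finite mixture of
nondegenerate Gaussian laws, a cut can be found in expected time $O(N)$.
\end{cor}
\begin{proof}
For a fixed $\sigma_0>0$, each mixture is the convolution of a sub-Gaussian
law with $\mathcal N(0,\sigma_0^2I)$. Divide the points by a power of two
close to $N^{\gamma/2}$ and condition on the sub-Gaussian summands. These lie
in the unit ball with probability $1-O(N^{-D})$ for every $D$. Apply the
theorem, and use exhaustive search if its time bound is exceeded.
\end{proof}

\begin{example}\label{ex:many}
Let every color consist of $n=2k+1$ standard Gaussian points. A cut passes
through one point of each color. The hyperplane through $d$ given points has
signed offset with law $\mathcal N(0,1/d)$. If $p$ is the Gaussian mass on
one side of it, the expected number of cuts is
$n^d\,\E\bigl[\binom{2k}{k}p^k(1-p)^k\bigr]^d$. By Stirling's formula this
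has order $n^{(d-1)/2}$.
\end{example}

The rest of the paper proves Theorem~\ref{thm:main}. Until its last step we
assume $N^{-\gamma}\le\sigma\le1$.

\subsection{Conventions and scales}
Delete one point from each color of even size. A cut of the remaining points
is a cut of the original ones, so we assume that all $n_i$ are odd. The
points are almost surely in general position. Let $\La$ be the power of two
in $[N^\gamma,2N^\gamma)$ and divide all coordinates by $\La$. Then
\[
 |z_j|\le\La^{-1},\qquad \La^{-2}\le\sigma\le\La^{-1}.
\]

An \emph{exponent} is a positive integer depending only on $d$, and
$\La^{\pm O(1)}$ denotes a power with such an exponent. No exponent will
depend on $\gamma$, which is chosen at the end. The constants $c,C$ and those
implicit in $\lesssim$ and $\asymp$ may depend on $d$ and $\gamma$, and in
Lemma~\ref{lem:tolerance} on $D$. We take $N$ large. A quantity is
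\emph{negligible} if it is $O(\exp(-c\La))$.

For a sum $S$ of independent uniformly bounded variables with variance $V$,
we use the Bernstein and Berry--Esseen inequalities~\cite{Petrov} in the form
\begin{gather}
 |S-\E S|\le\La(1+\sqrt V)\quad\text{outside a negligible event},
 \label{eq:bern}\\
 \bigl|\Prob(S\in I)-\Prob(\mathcal N(\E S,V)\in I)\bigr|\lesssim V^{-1/2}
 \quad\text{for every interval }I.\label{eq:be}
\end{gather}

Our sphere of parameters is $\Omega=\partial[-1,1]^{d+1}$. For
$x=(w,b)\in\R^d\times\R$ put $\ell_x(p)=w\cdot p-b$, $H_x=\{\ell_x=0\}$, and
$H_x^+=\{\ell_x>0\}$. The facets of $\Omega$ other than $b=\pm1$ are called
\emph{lateral}. With $j$ running over color $i$, define
\[
 F_i(x)=\tfrac12\sum_j\sgn\ell_x(X_j),\qquad
 g_i(x)=\med_j\ell_x(X_j),\qquad m=\E F,\qquad \xi=F-m,
\]
where $\med$ is the median. These functions are odd, and $g_i,m$ are
continuous. For a set $E$ of colors put
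$\Sigma_E=\{x\in\Omega:g_i(x)=0\text{ for }i\in E\}$. When $E$ contains all
colors, $\Sigma_E$ parametrizes the cuts.

The intensity of color $i$ near $H_x$ is measured by
\[
 \lambda_i(x)=\La^{21}+\frac1\sigma\sum_j
 \exp\Bigl(-\frac{\ell_x(z_j)^2}{2\sigma^2|w|^2}\Bigr).
\]
The sum is negligible on and near the facets $b=\pm1$. On lateral facets the
argument of each exponential is $O(\La^4)$-Lipschitz. Hence, for small
$\gamma$,
\begin{equation}\label{eq:lambda}
 \lambda_i(x)\asymp\lambda_i(x')\ \text{ if }|x-x'|\lesssim\La^{-4},\qquad
 \lambda_i\lesssim\La^2N,\qquad |\nabla m_i|\lesssim\lambda_i.
\end{equation}

Put $r_t=2^{-t}\La^{-20}$ and $\rho_t=\La^{-4}r_t$ for $0\le t\le T$, where
$T$ is the first level with $r_T\le1/N$. A \emph{cell} $K$ of level $t$ is a
closed dyadic cube of side $\rho_t$ in a lateral facet; its center is $x_K$.
The $O(\La^{24d})$ cells of level zero are called \emph{districts}.

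We also subdivide the space containing the points. Take the standard basis of
$\R^d$ and its image under a rational orthogonal matrix with no zero entry.
For each district choose one of these bases in which all its normals satisfy
$|w|_1\ge(1+c)|w|_\infty$. When working in that district, an \emph{$r$-box}
is a dyadic cube of side $r$ in the chosen basis. For $r\le\La^{-4}$, the
density of each $X_j$ varies by a bounded factor over distances $O(r)$ in the
unit ball.

A box is \emph{well cut} by $H_x$ if it contains a ball of radius $c_1r$
centered on $H_x$. Every column of boxes in the direction of the largest
coordinate of $w$ contains a well-cut box, if $c_1$ is small. Indeed, some
center in the column has $|\ell_x|\le r|w|_\infty/2$, while $\ell_x$ varies by
$\pm r|w|_1/2$ over a box. We shall use the following consequence of the
definition.
\begin{equation}\label{eq:wellcut}
\parbox{.85\linewidth}{Let $r'\le r/\La$. Conditioned on a well-cut $r$-box
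in the unit ball, a point has probability $\gtrsim1$ of falling in an
$r'$-box lying entirely on a prescribed side of $H_x$.}
\end{equation}

\subsection{Estimates for rounded points}
Let $F^r$ be the conditional expectation of $F$ given the $r$-boxes of all
points, and put $\xi^r=F^r-m$. The algorithm cannot compute $F^r$, which
depends on the centers. We construct an estimator that uses only the boxes.

Fix a power of two $k\ge4/\gamma$. Divide each $\La^2r$-box $\beta$ into
$k^d$ equal cubes. For an $r$-box $q\subset\beta$, let $\pi_q$ be the
polynomial of degree less than $k$ in each variable whose integral is one
over the cube containing $q$ and zero over the other cubes. Let $\theta_q$ be
the fraction of the volume of $q$ lying in $H_x^+$. Set
\[
 \widehat\theta_q=\theta_q+\sum_{q'\subset\beta}\int_{q'}
 (\mathbf 1_{H_x^+}-\theta_{q'})\,\pi_q,\qquad
 \widehat F^r_i(x)=\sum_j\widehat\theta_{q_j}-\frac{n_i}2,
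\]
where $q'$ runs over $r$-boxes and $q_j$ is the $r$-box of $X_j$.

\begin{lemma}[Typical configurations]\label{lem:typical}
Outside a negligible event the following hold for every color, whose index
is suppressed, every lateral $x$, and every dyadic $r\in[r_T,\La^{-14}]$.
Here $\lambda=\lambda(x)$.
\begin{enumerate}[label=\rm(\alph*)]
\item All points satisfy $|X_j|\le1/(4d)$.
\item Let $\alpha\le\La^{-4}$, $\alpha'\ge\alpha$, and let $\eta$ be a unit
vector parallel to a lateral facet containing $x$. Then
\begin{align*}
 \#\{j:|\ell_x(X_j)|\le\alpha\}&\lesssim\alpha\lambda+\La,\\
 \#\{j:|\ell_x(X_j)|\le\alpha,\ |\ell_\eta(X_j)|\le\alpha'\}
 &\lesssim\La^2\alpha'\alpha\lambda+\La.
\end{align*}
The expected counts obey the same bounds without the term $\La$.
\item If $\lambda\ge2\La^{21}$ and $r\lambda\ge\La$, the number of points in
$r$-boxes well cut by $H_x$ is $\asymp r\lambda$.
\item One has $|\xi(x)-\xi^r(x)|\lesssim\La(1+\sqrt{r\lambda})$. For
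$x'$ in the same facet with $|x-x'|\le\La^{-5}$,
\[
 |\xi(x)-\xi(x')|+|\xi^r(x)-\xi^r(x')|
 \lesssim\La\bigl(1+\sqrt{\lambda|x-x'|}\bigr).
\]
\item If $r\le r_0$, then
$|\widehat F^r(x)-F^r(x)|\lesssim\La+\sqrt{r\lambda}/\La$.
\end{enumerate}
\end{lemma}
\begin{proof}
First fix the parameters. Part (a) is a Gaussian tail bound. The densities of
the $\ell_x(X_j)$ on $[-\alpha,\alpha]$ have sum $O(\lambda)$, which gives
the first expectation in (b). For the second, subtract from $\eta$ a bounded
multiple of $x$ to get $\eta'=(w',b')$ with $w'\perp w$. Then
$|\eta'|\gtrsim1$, and $\ell_{\eta'}(X_j)$ is independent of $\ell_x(X_j)$.
Either $|w'|\ge|\eta'|/4$ and this variable has density $O(\La^2)$, or its
mean has absolute value at least $|\eta'|/2$. In both cases it is
$O(\alpha')$ with probability $O(\La^2\alpha')$. For (c), compare in each
column the mass of a well-cut box with the mass of $\{|\ell_x|\le r\}$. The
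expected count is $\asymp r\lambda$. Chernoff's bound now gives (b) and (c).
The differences in (d) are centered sums, with variances bounded by the
expectations in (b) up to negligible terms. Apply~\eqref{eq:bern}.

For (e), every polynomial $P$ of degree less than $k$ in each variable
satisfies $\sum_{q\subset\beta}(\int_qP)\pi_q=P$. Consequently
$\sum_{q\subset\beta}\widehat\theta_q\int_qP=\int_{\beta\cap H_x^+}P$.
Replacing each Gaussian density by its Taylor polynomial on every $\beta$
gives
\[
 |\E\widehat F^r-m|\lesssim N(\La^2r/\sigma)^k\le1.
\]
The hyperplane meets $O(\La^{2(d-1)})$ boxes $q'\subset\beta$. Each
contributes $O(\La^{-2d-2})$ to $\widehat\theta_q-\theta_q$, because only the
oscillation of $\pi_q$ on $q'$ matters. Thus
$|\widehat\theta_q-\theta_q|\lesssim\La^{-4}$. In the unit ball, $\theta_q$
differs from $\Prob(X_j\in H_x^+\mid X_j\in q)$ by $O(\La^4r)$. The summands
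of $\widehat F^r-F^r$ are therefore $O(\La^{-4})$ there, and they vanish
unless $\beta$ meets $H_x$. Their total variance is
$O(\La^{-6}r\lambda+1)$, and~\eqref{eq:bern} applies.

Finally take a union bound over a sufficiently fine polynomial-size net of
parameters, using $2c_1$ in (c). The functions $m,F^r,\widehat F^r$ are
$N^{O(1)}$-Lipschitz. By (b), $F$ changes by $O(\La)$ between a point and the
nearest point of the net.
\end{proof}

We call a configuration satisfying the lemma \emph{typical}. Taking $\eta$
parallel to $x-x'$ in (b), for $x,x'$ in one district, gives
\begin{equation}\label{eq:shared}
 \#\{j:\text{the $r$-box of $X_j$ is within $O(r)$ of $H_x$ and $H_{x'}$}\}
 \lesssim\frac{\La^2r}{|x-x'|}\,r\lambda+\La.
\end{equation}
For the expected count, $\La$ can be replaced by $1$ in the last term.

\section{Local models and graph area}\label{sec:area}
A color with few points near the current hyperplanes can be treated exactly.
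The other colors are described by polynomials. We now make this division and
define the area by which cells are selected.

In a district write $\lambda_i$ for the intensity at its center. At level $t$
write $r=r_t$, $\rho=\rho_t$, and $a_i=\sqrt{r\lambda_i}$. The algorithm uses
\[
 \widehat\lambda_i=\La^{21}+\La^{20}\,
 \#\{\text{points of color $i$ whose $r_0$-box meets the central hyperplane}\}.
\]
For typical configurations $\widehat\lambda_i\asymp\lambda_i$, by
Lemma~\ref{lem:typical}(b),(c). A \emph{type} is a set $E$ of colors, those
to be treated exactly. At level $t$ it is
\begin{align*}
 &\text{\emph{admissible}}&&\text{if }\ r\lambda_i\le\La^8\ (i\in E),\qquad
 r\lambda_i\ge\La^4\ (i\notin E),\\
 &\text{\emph{allowed}}&&\text{if }\ r\widehat\lambda_i\le\La^7\ (i\in E),\qquad
 r\widehat\lambda_i\ge\La^5\ (i\notin E).
\end{align*}
For typical configurations every allowed type is admissible, and at level $T$
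only the set of all colors is allowed. Let $\G_{t,E}$ be the $\sigma$-field
generated by the points with colors in $E$ and the $r$-boxes of the other
points.

Put $e=d-|E|$. For $x$ in a cell $K$ introduce the coordinates
\begin{equation}\label{eq:uv}
 u=\frac{x-x_K}{\rho},\qquad
 v_i=\frac{m_i(x)+\xi_i^r(x_K)}{a_i}\quad(i\notin E).
\end{equation}
For a \emph{tolerance} $s\ge1$ define
\[
 \Gamma_E(K,s)=\{(u,v):x\in K\cap\Sigma_E,\ |v|_\infty\le s\},\qquad
 \Ar_E(K,s)=\mathcal H^e(\Gamma_E(K,s)),
\]
where $\mathcal H^e$ is Hausdorff measure. If $e=0$, this area is the number
of cuts in $K$.

We use the $C^2$ case of the Yomdin--Gromov lemma~\cite{Gromov,Burguet}:
a compact $e$-dimensional semialgebraic subset of a unit cube is the union of
the images of finitely many continuous maps of $[0,1]^e$, smooth in the
interior, with first and second derivatives bounded by one. Their number is
bounded in terms of the ambient dimension and the number and degrees of the
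defining polynomials. It does not depend on the coefficients.

\begin{lemma}[Patches and a test for area]\label{lem:patch}
For every exponent $A$ there is an exponent $B$ such that the following hold
for typical configurations, admissible $E$, and $1\le s\le\La^{3/2}$.
Put $\kappa=\La^{-B}$.
\begin{enumerate}[label=\rm(\roman*)]
\item If $e\ge1$ and $\Ar_E(K,s)\ge\La^{-A}$, there is a map $\psi$ from the
ball $|y|\le\kappa$ in $\R^e$ into $\Gamma_E(K,s+1)$ with
\[
 \|D\psi\|\le1,\qquad\|D^2\psi\|\le1,\qquad
 |\psi(y)-\psi(y')|\ge\kappa|y-y'|.
\]
\item There is a test $\mathsf T(K,E,s,A)$ that accepts if
$\Ar_E(K,s)\ge\La^{-A}$ and rejects if $\Ar_E(K,C_0s)<\La^{-B}$, where $C_0$
is a constant. It uses $O(1)$ values of $\widehat F^r$, the set
$K\cap\Sigma_E$, and $\La^{O(1)}$ further operations. Its outcome is
$\G_{t,E}$-measurable.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:typical}(b), only $\La^{O(1)}$ points with colors in $E$
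lie on hyperplanes of $K$. Each $x\in\Sigma_E$ satisfies $\ell_x(X_j)=0$ for
one point of each such color. By general position, $K\cap\Sigma_E$ is a union
of $\La^{O(1)}$ simplices of dimension at most $e$. If $e=0$, the test asks
whether this set is empty.

Let $e\ge1$. For $i\notin E$, let $P_i$ be the polynomial of degree less than
$k$ in each variable that interpolates $\widehat F_i^r$ on a regular grid of
$k^d$ nodes in $K$. Since $a_i\ge\La^2$, parts (d),(e) of
Lemma~\ref{lem:typical} show that $\widehat F_i^r-m_i-\xi_i^r(x_K)$ is
$O(a_i/\La)$ at the nodes. The $k$th derivatives of $m_i$ with respect to $u$
are $O(N(\rho/\sigma)^k)=O(1)$. Therefore
\[
 \|P_i/a_i-v_i\|_{C^2}\lesssim\La^{-1}
\]
as functions of $u$. The graphs of $v$ and of $(P_i/a_i)$ thus differ by a
map $C^2$-close to the identity.

Suppose $\Ar_E(K,s)\ge\La^{-A}$. Over one of the simplices, the polynomial
graph truncated at height $s+1/2$ has area at least $\La^{-O(1)}$. Scale it
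into a unit cube and apply the Yomdin--Gromov lemma. By the area formula, one
of the maps has Jacobian at least $\La^{-O(1)}$ at a point whose distance
from the boundary is at least $\La^{-O(1)}$. Its least singular value there
is at least $\La^{-O(1)}$. The bound on second derivatives makes the map
bi-Lipschitz on a ball of radius $\La^{-O(1)}$. Undo the scaling, return to
the graph of $v$, and rescale the parameter. This proves (i).

For (ii), choose powers of two $\widehat a_i\asymp\sqrt{r\widehat\lambda_i}$.
Consider the graph of $(P_i/\widehat a_i)$ over each simplex, truncated at
height $Cs$ for a large constant $C$. Accept if some projection of one of
these graphs to $e$ coordinates contains a cube of side $\La^{-B_1}$. For each
simplex this is a first-order sentence of bounded size, decided in $O(1)$
operations by quantifier elimination~\cite{BPR}. For the patch found above,
the Cauchy--Binet formula gives a coordinate projection with Jacobian at
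least $\La^{-O(1)}$. By the inverse function theorem its image contains the
required cube, for a suitable exponent $B_1$. Conversely, such a cube forces
area at least $\La^{-eB_1}$. Enlarge $B$ accordingly.
\end{proof}

\section{Chains of marked cells}\label{sec:chain}
This section contains the topological part of the proof. The configuration
is fixed, and the random variables introduced below serve only to construct
a homotopy.

Call a cell \emph{marked} if $\mathsf T(K,E,\La^{3/2},1)$ accepts for some
allowed type $E$. For typical configurations there is an exponent $A_*$ such
that
\begin{equation}\label{eq:marked}
 \Ar_E(K,\La^2)\ge\La^{-A_*}
\end{equation}
whenever $K$ is marked with type $E$. Two cells are \emph{adjacent} if their
levels differ by at most one and their sup-norm distance is at most eight
times the larger side. A cell has $O(1)$ adjacent cells.

\begin{prop}[A chain through all scales]\label{prop:chain}
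For every typical configuration, some chain of adjacent marked cells joins
level $0$ to level $T$. Its last cell contains a cut.
\end{prop}
\begin{proof}
\emph{The homotopy.}
Let $\phi_{t,\nu}$, $\nu\in\Omega\cap\rho_t\mathbb Z^{d+1}$, be the
multilinear hat functions. They form a partition of unity on $\Omega$. Choose
$U_{t,\nu,i}$ and $U'_{t,\nu,i}$ uniformly in $[-1,1]$, independently except
that $U$ is odd and $U'$ is even in $\nu$. Put
\begin{align*}
 G_{t,i}&=m_i+\sum_\nu\phi_{t,\nu}
   \bigl(\xi_i(\nu)+\sqrt{r_t\lambda_i(\nu)}\,U_{t,\nu,i}\bigr),\\
 \omega_{t,i}&=\sum_\nu\phi_{t,\nu}
   \bigl(\log(r_t\lambda_i(\nu)/\La^6)+U'_{t,\nu,i}\bigr).
\end{align*}
Order the $2^{d+1}$ parity classes of $\nu/\rho_t$, and let $\chi_{t,n}$ be
the sum of the hats in the first $n$ classes. At the integer time
$\tau=2^{d+1}t+n$, $0\le n<2^{d+1}$, set
\[
 (G,\omega)=(1-\chi_{t,n})(G_t,\omega_t)+\chi_{t,n}(G_{t+1},\omega_{t+1}).
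\]
We assign level $t$ to this time. Interpolate linearly for
$0\le\tau\le2^{d+1}T$, and define
\[
 h_i=\max(\omega_i,0)\,G_i+\max(-\omega_i,0)\,g_i+\med(G_i,g_i,0).
\]
This is a continuous odd homotopy. One has $h_i=0$ exactly in three cases:
\begin{equation}\label{eq:cases}
 \omega_i<0,\ g_i=0;\qquad \omega_i>0,\ G_i=0;\qquad
 \omega_i=0,\ G_ig_i\le0.
\end{equation}
On the facets $b=\pm1$ we have $\omega_i<0$ and $g_i\ne0$, so there are no
zeros there.

\emph{Avoiding unmarked cells.}
Fix an integer time and an unmarked cell $K$ of its level. Suppose $h(x)=0$
with $x\in K$, and put $E=\{i:\omega_i(x)<0\}$. Then
$r\lambda_i\lesssim\La^6$ for $i\in E$ and $r\lambda_i\gtrsim\La^6$
otherwise. Hence $E$ is allowed, and $x\in\Sigma_E$. For $i\notin E$,
Lemma~\ref{lem:typical}(d) gives $|G_i(x)-F_i(x)|\lesssim a_i$. Moreover $F_i$
has the sign of $g_i$ if $g_i\ne0$, and $|F_i|\le d/2$ if $g_i=0$. Each of the
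last two cases in~\eqref{eq:cases} therefore gives $|F_i(x)|\lesssim a_i$.
Another use of (d) gives $|v_i|\lesssim\La$. Thus $x$ determines a point of
$\Gamma=\Gamma_E(K,\La^{3/2})$, a set of area less than $1/\La$. For $e=0$
this is impossible.

Let $e\ge1$, and fix $E$ and the case of~\eqref{eq:cases} for every color.
The $e$ equations $G_i/a_i=0$ or $\omega_i=0$ take the form
\[
 \Psi(u,v)+\sum_\nu\varphi_\nu(u)V_\nu=0.
\]
Here $\Psi$ and the $O(1)$ functions $\varphi_\nu$ are $O(1)$-Lipschitz,
$\sum_\nu\varphi_\nu=1$, and the random vectors $V_\nu\in\R^e$ have a bounded
joint density on a bounded set. Fix the differences $V_\nu-V_{\nu_0}$. The
values of $V_{\nu_0}$ giving a solution on $\Gamma$ form a Lipschitz image of
$\Gamma$, of measure $O(1/\La)$. By Fubini's theorem, $h$ has a zero in $K$ at
the given time with probability $O(1/\La)$.

Each of these events involves $O(1)$ variables, and each variable occurs in
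$O(1)$ events. The local lemma~\cite{EL} says that events of probability at
most $p$, each independent of all but $n$ others, can be avoided together if
$4pn\le1$. We may therefore fix $U,U'$ so that at every integer time all zeros
lie in marked cells of the corresponding level.

\emph{The chain.}
The zero set of a continuous odd homotopy from $S^d$ to $\R^d$ contains a
compact connected set $\mathcal Z$ meeting both ends. To obtain this
from~\cite[Proposition~2.4]{Musin}, precede the homotopy by a deformation from
a linear projection and pass to a subcontinuum.

Between consecutive integer times $\tau,\tau+1$, the map $h$ changes only in
the open stars of the grid vertices of one parity class. The closed stars of
this class are cubes of side $2\rho_t$ tiling $\R^{d+1}$. Call the product of
a closed star with $[\tau,\tau+1]$ a block. If $\mathcal Z$ meets a block, it
meets the boundary of that block, since it is connected and reaches both
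ends. On the boundary of the star the homotopy is stationary. Hence the
closed star contains a zero at time $\tau$ or $\tau+1$, and so meets a marked
cell of the level of that time.

By connectedness, a chain of intersecting blocks, all meeting $\mathcal Z$,
joins the two ends. The marked cells of consecutive blocks are equal or
adjacent. Add cells containing the zeros at the two ends. At level $T$ only
the full type is allowed, so the last cell contains a cut.
\end{proof}

\section{Many candidate solutions}\label{sec:many}
The chain may be too long to follow. We show that a large supply of marked
cells leads to a cut in another way.

\subsection{Reducing the tolerance}
The tolerance $\La^2$ in~\eqref{eq:marked} is far larger than the fluctuation
that remains once the $r$-boxes are known. A resampling argument reduces it
to a constant.

\begin{lemma}[From large to constant tolerance]\label{lem:tolerance}
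Fix a set of level-$t$ cells in one district, an admissible type $E$, and
exponents $A,A'$. For every fixed $D$, the following holds with probability
$1-O(N^{-D})$. If at least $\La^{A'+24d+1}$ of the cells satisfy
$\Ar_E(K,\La^2)\ge\La^{-A}$, then at least $\La^{A'}$ of them satisfy
$\Ar_E(K,3)\ge\La^{-A-2d}$.
\end{lemma}
\begin{proof}
We may assume $e\ge1$. Put $\zeta_K=(\xi_i^r(x_K)/a_i)_{i\notin E}$. Let
$Y_K\subset\R^e$ consist of the vectors which, substituted for $\zeta_K$
in~\eqref{eq:uv}, give $\Ar_E(K,1)\ge\La^{-A-2d}$. This closed set depends
only on the colors in $E$. Let $\Delta_K$ be the sup-norm distance from
$\zeta_K$ to $Y_K$. Dividing $[-\La^2,\La^2]^e$ into cubes of side two shows
that the first area condition implies $\Delta_K\le\La^2$. The second follows
from $\Delta_K\le2$.

Split the cells into $\La^{22d}$ classes, with centers in each class at
mutual distance at least $\La^{18}r$. Put $J=\La^{A'}$. It suffices to bound,
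for one class, the probability of the event $\mathcal B$ that at least
$\La^{2d+1}J$ cells have $\Delta_K\le\La^2$ and fewer than $J$ have
$\Delta_K\le2$.

Fix an integer $n$, a set $I$ of $n$ cells of the class, and $R=\La^6r$.
A point with color outside $E$ is \emph{private} to $K\in I$ if its $R$-box
meets $H_{x_K}$ and no other central hyperplane of $I$. Independently, with
probability $\La^{-2}$, resample each private point from its law conditioned
on its $R$-box. The new configuration $X^I$ has the same law as $X$.

Given $X$, the changes of $\xi_i^r(x_K)$ for $K\in I$ and $i\notin E$ are
independent. Each has conditional mean
\[
 \La^{-2}\sum_{j\ \mathrm{private\ to}\ K}
 \bigl(\Prob(X_j\in H_{x_K}^+\mid R\text{-box})
      -\Prob(X_j\in H_{x_K}^+\mid r\text{-box})\bigr).
\]
Unconditionally this sum has independent centered terms and variance
$O(R\lambda_i)=O(\La^6a_i^2)$. By~\eqref{eq:bern}, the conditional mean is
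$O(\La^2a_i)$ outside a negligible event. By~\eqref{eq:shared}, only
$O(\La^{-4}a_i^2+\La)$ points have an $R$-box meeting two given central
hyperplanes of the class. Lemma~\ref{lem:typical}(b),(c)
and~\eqref{eq:wellcut} then show that the conditional variance is
$\asymp\La^{-2}R\lambda_i=\La^4a_i^2$. Suppose that $\Delta_K(X)\le\La^2$ for
all $K\in I$. By~\eqref{eq:be}, with conditional probability
$\gtrsim\La^{-2dn}$ we have $\Delta_K(X^I)\le1$ for all $K\in I$.

Now let $K\notin I$ be another cell of the class. Unconditionally, the change
of $\xi_i^r(x_K)$ is a sum of independent centered terms. Its variance is
$O(\La^{-4}a_i^2+1)$ by the expectation form of~\eqref{eq:shared}. Outside a
negligible event all these changes are $O(a_i/\La)$, so each such $\Delta_K$
changes by less than one.

Let $\mathcal C_I$ be the event that all cells of $I$, and at most $J+n$ cells
of the class, have $\Delta_K\le1$. Since $X^I$ has the law of $X$, we have
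proved that, up to a negligible term,
\[
 \Prob(\mathcal C_I)\gtrsim\La^{-2dn}\,
 \Prob(\mathcal B,\ \Delta_K\le\La^2\text{ for all }K\in I).
\]
Sum over the polynomially many sets $I$. The left side has sum at most
$\binom{J+n}n$. The probabilities on the right have sum at least
$\binom{\La^{2d+1}J}{n}\Prob(\mathcal B)$. Thus
$\Prob(\mathcal B)\lesssim\La^{-n}$, with a constant depending on $n$.
Since $n$ is arbitrary, the lemma follows.
\end{proof}

\subsection{Passing to a finer scale}
Let $E$ be admissible at level $t$, with $e\ge1$. A \emph{move} from $(t,E)$
to another admissible pair $(t',E')$ is of one of two kinds. In a
\emph{refinement}, $E'=E$ and $r_{t'}\le r_t/\La$. In an \emph{exposure},
$t'=t$ and $E'$ is obtained by adding one color to $E$. The essential feature
of the next statement is that its exponents do not depend on $t'-t$.

\begin{prop}[Persistence of area]\label{prop:persist}
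For every exponent $A$ there is an exponent $B$, and for every further
exponent $A'$ an exponent $B'$, with the following property. Fix a district,
a move, and a constant $s\ge1$. Let $\mathcal L$ be a $\G_{t,E}$-measurable
family of level-$t$ cells of the district satisfying
$\Ar_E(K,s)\ge\La^{-A}$. Outside a negligible event, if
$|\mathcal L|\ge\La^{B'}$, then at least $\La^{A'}$ cells of $\mathcal L$
contain a level-$t'$ cell $K'$ with $\Ar_{E'}(K',s+1)\ge\La^{-B}$.
\end{prop}

We first select cells that depend on mostly different points. For
$i\notin E$, let $S_i(K)$ be the set of points of color $i$ whose $r$-box
meets some $H_x$, $x\in K$. For typical configurations
$|S_i(K)|\asymp a_i^2$.

\begin{lemma}[Almost disjoint slabs]\label{lem:select}
There is an exponent $b$ such that, for a typical configuration and $J\ge1$,
any $(J\La)^b$ level-$t$ cells of a district include $K_1,\ldots,K_J$ with
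\begin{equation}\label{eq:select}
 \Bigl|S_i(K_l)\cap\bigcup_{l'<l}S_i(K_{l'})\Bigr|\le a_i^2/\La^2
 \qquad(i\notin E,\ 1\le l\le J).
\end{equation}
\end{lemma}
\begin{proof}
Choose the cells greedily. For a color $i$, let $W$ be the union of the sets
already chosen. It is enough to show that only $(J\La)^{O(1)}$ cells $K$ have
$|S_i(K)\cap W|>a_i^2/\La^2$.

Suppose first that $a_i^2\ge J\La^4$. If $x_K$ is at distance at least
$J\La^5r$ from all previous centers, then~\eqref{eq:shared} gives
$|S_i(K)\cap W|\lesssim a_i^2/\La^3+J\La\lesssim a_i^2/\La^3$. Only
$(J\La)^{O(1)}$ cells are closer.

Otherwise $|W|\lesssim J^2\La^4$. Regard each point $X_j$ as the linear
functional $\eta\mapsto\ell_\eta(X_j)$ on the $d$-dimensional space of
directions of the facet. For every unit $\eta$, Lemma~\ref{lem:typical}(b)
shows that only $O(a_i^2/\La^3)$ points of $S_i(K)$ have
$|\ell_\eta(X_j)|\le\La^{-5}$. If $|S_i(K)\cap W|>a_i^2/\La^2$, we can thus
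choose $d$ points of this intersection, the functional of each at distance at
least $\La^{-5}$ from the span of the preceding ones. The inequalities
$|\ell_{x_K}(X_j)|\lesssim r$ for these points confine $x_K$ to a ball of
radius $O(\La^{5d}r)$. There are at most $|W|^d\La^{O(1)}$ such cells.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:persist}]
Condition on $\G_{t,E}$. By Markov's inequality, here and after each further
conditioning we may assume that atypical configurations have negligible
conditional probability. Condition~\eqref{eq:select} involves only boxes, so
we can fix $K_1,\ldots,K_J\in\mathcal L$ satisfying it. Examine these cells in
order, revealing at step $l$ the positions of all points in the sets
$S_i(K_l)$. This decides whether $K_l$ contains the required $K'$. We prove
that, outside a negligible set of histories, it does so with conditional
probability $p\ge\La^{-O(1)}$, where $p$ and $B$ do not depend on $J$. Taking
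$J=\lceil\La^{A'+1}/p\rceil$ and comparing with a binomial variable then
proves the proposition.

Fix $K=K_l$ and condition on the preceding steps. Call the unrevealed points
\emph{free}; they are independent, each conditioned on its box. Let
$\psi=(u,v)$ be the patch of Lemma~\ref{lem:patch}(i), chosen in terms of
$\G_{t,E}$, and put $x(y)=x_K+\rho u(y)$. Write $r'=r_{t'}$. By
Lemma~\ref{lem:typical}(d), $|F_i^r(x(y))|\le(s+2)a_i$ for $i\notin E$.
At most $a_i^2/\La^2$ points of $S_i(K)$ have been revealed.
By~\eqref{eq:bern} and Fubini's theorem, we may assume that
\begin{equation}\label{eq:means}
 F_i(x(y))\text{ and }F_i^{r'}(x(y))\text{ have conditional means }O(a_i)
\end{equation}
except on a set of $y$ of negligible measure, which we discard. Both
variances are $\asymp a_i^2$, by Lemma~\ref{lem:typical}(c)
and~\eqref{eq:wellcut}.

\emph{Two hyperplanes.}
Let $x,x'\in K$ be distinct, $\delta=|x-x'|/r\lesssim\La^{-4}$, and
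$\eta=(x'-x)/|x'-x|$. For fixed $x,x'$, almost surely no point lies on either
hyperplane. Write $F_i(x)-F_i(x')=\sum_j\Delta_j$, where
$\Delta_j\in\{0,\pm1\}$ is nonzero if $X_j$ has opposite signs at $x$ and
$x'$. We need two facts.
\begin{enumerate}[label=(\Roman*)]
\item Every free point has $\Prob(\Delta_j\ne0)\lesssim\delta$, and
$\gtrsim a_i^2$ of them have $\Prob(\Delta_j\ne0)\gtrsim\La^{-3}\delta$.
\item Given all $\Delta_j$, outside a negligible event, $F_i(x)$ is a shifted
sum of independent Bernoulli variables with variance $\asymp a_i^2$, and its
mean has changed by at most $a_i$.
\end{enumerate}
The upper bound in (I) holds because a change of sign forces
$|\ell_x(X_j)|\lesssim|x-x'|$. For the lower bound, there are
$\gtrsim a_i^2$ free points in boxes well cut by $H_x$. By
Lemma~\ref{lem:typical}(b), for all but $O(a_i^2/\La)$ of them
$|\ell_\eta|\ge\La^{-3}$ on the whole box. Such a point changes sign whenever
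$\ell_x$ has sign opposite to $\ell_\eta$ and $|\ell_x|<\La^{-3}|x-x'|$.
For (II), the change of the mean is a centered sum with variance
$O(a_i^2\delta)$, to which~\eqref{eq:bern} applies. Outside a negligible
event, at least half of the free points in well-cut boxes have $\Delta_j=0$.
Each of these still has probability $\gtrsim1$ of lying on either side.

\emph{Refinement.}
Put $\eps=\sqrt{r'/r}$, so that the new amplitudes are $\eps a_i\ge\La^2$.
For $|y|\le\kappa/2$, let $\mathcal E_y$ be the event that the configuration
is typical and
\[
 |F_i^{r'}(x(y))|\le\eps a_i/4\qquad(i\notin E).
\]
The colors are independent, so~\eqref{eq:be} and~\eqref{eq:means} give
$\Prob(\mathcal E_y)\gtrsim\eps^e$.

Take $x=x(y)$ and $x'=x(y')$. On $\mathcal E_y\cap\mathcal E_{y'}$,
Lemma~\ref{lem:typical}(d) gives $|F_i(x)|,|F_i(x')|\lesssim\La\eps a_i$.
By (I) and~\eqref{eq:be}, the difference is this small with probability at
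most $\La^{O(1)}\eps/(\eps+\sqrt\delta)$. By (II), given the $\Delta_j$, the
value $F_i(x)$ is this small with probability $O(\La\eps)$. Hence
\[
 \Prob(\mathcal E_y\cap\mathcal E_{y'})
 \le\La^{O(1)}\eps^{2e}(\eps+\sqrt\delta)^{-e},
\]
a bound that also holds when $x=x'$. If the intersection is nonempty, (d)
further gives $|m_i(x)-m_i(x')|\lesssim\La a_i(\eps+\sqrt\delta)$. Since
$|u(y)-u(y')|=\La^4\delta$, the lower Lipschitz bound for $\psi$ yields
$|y-y'|\le\La^{O(1)}(\eps+\sqrt\delta)$. In all cases, therefore,
\[
 \Prob(\mathcal E_y\cap\mathcal E_{y'})
 \le\La^{O(1)}\eps^{2e}(\eps+|y-y'|)^{-e}.
\]
The last factor has integral $O(\log N)$ over the unit ball of $\R^e$. The
Cauchy--Schwarz inequality, applied to $\int\mathbf 1_{\mathcal E_y}\,dy$,
shows that some $\mathcal E_y$ occurs with probability at least
$\La^{-O(1)}$.

It remains to find area near $x(y)$ at the new scale. Up to translation, the
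new coordinates~\eqref{eq:uv} are given by the linear map
$\Theta(u,v)=(\eps^{-2}u,\eps^{-1}v)$. Choose a linear map $L$ of $\R^e$ such
that $\Theta D\psi(y)L$ is an isometric embedding. Then
$\|L\|\le\eps/\kappa$, and the map
\[
 z\longmapsto\Theta\bigl(\psi(y+Lz)-\psi(y)\bigr)
\]
has second derivative at most $\eps^{-2}\|L\|^2\le\kappa^{-2}$, independently
of $\eps$. The image of $|z|\le\kappa^2/10$ has area $\gtrsim\kappa^{2e}$ and
diameter less than $1/4$. It lies over at most $2^d$ level-$t'$ cells of $K$.
On $\mathcal E_y$, Lemma~\ref{lem:typical}(d) bounds the new coordinates $v_i$
on this image by $1/4+1/4+O(1/\La)\le1$. One of these cells therefore has
$\Ar_E(K',1)\gtrsim\kappa^{2e}$.

\emph{Exposure.}
Let $i$ be the added color, so that $a_i\le\La^4$. By~\eqref{eq:lambda},
$v_i$ is an $O(1)$-Lipschitz function of $u$, because
$\rho\lambda_i/a_i=\La^{-4}a_i$. Thus $\psi$ keeps a lower Lipschitz bound
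$c\kappa$ when the coordinate $v_i$ is deleted. Choose a unit vector
$\theta\in\R^e$ annihilated at $y=0$ by the differentials of the other $e-1$
coordinates of $v$. Then $|Du(0)\theta|\gtrsim\kappa$. For a small constant
$c$, the points $|y|\le c\kappa$ and $y'=y+c\kappa\theta$ satisfy
$|u(y)-u(y')|\gtrsim\kappa^2$. Hence $x=x(y)$ and $x'=x(y')$ have
$\delta\ge\La^{-O(1)}$.

By (I), the integer $\Delta=F_i(x)-F_i(x')$ is nonzero with probability at
least $\La^{-O(1)}$. Condition on the $\Delta_j$. By (II), \eqref{eq:be},
and~\eqref{eq:means}, the law of $F_i(x)$ has an atom of mass
$\gtrsim1/a_i$ in each of $[-a_i,-1]$ and $[1,a_i]$. A sum of independent
Bernoulli variables is unimodal, so $F_i(x)=\frac12\sgn\Delta$ with
probability $\gtrsim1/a_i$. In that case $F_i(x)$ and $F_i(x')$ have opposite
signs, and $g_i(x(\cdot))$ vanishes on the segment $[y,y']$.

Consequently, with probability at least $\La^{-O(1)}$, such a zero exists for
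a set of $y$ of measure at least $\La^{-O(1)}$. Projection along $\theta$
shows that $\{y:g_i(x(y))=0\}$ then has $\mathcal H^{e-1}$-measure at least
$\La^{-O(1)}$. Its image under $\psi$, with $v_i$ deleted, lies in
$\Gamma_{E'}(K,s+1)$ and has the required area.
\end{proof}

\section{Region growing and complexity}\label{sec:algorithm}
We now combine the two ways of reaching a cut. Put
$\mu=\lceil(\log_2N)/(16d^2)\rceil$, so that $T\le16d^2\mu$. The
\emph{window} of a level-$t$ cell is the set of level-$t$ cells having the
same ancestor at level $\max(0,t-2\mu)$. It lies in one district and has
$O(N^{1/(8d)})$ members.

\paragraph{Descent from a window.}
Start with a window of level $t$ and an allowed type $E$. Apply
$\mathsf T(K,E,s_0,A_0)$ to its cells, and keep the first $M_0$ accepted
cells, or all of them if there are fewer. Then repeat the following step until
$E$ contains all colors. If some $i\notin E$ has
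$r_t\widehat\lambda_i\le\La^7$, add it to $E$. Otherwise pass to the largest
level $t'\le t+2\mu$ at which $E$ is allowed. After the $j$th move, test all
cells of the current level lying in the retained cells, with parameters
$(s_j,A_j)$, and keep at most $M_j$ in the same way. A cell retained at the
end contains a cut.

For typical configurations these are moves in the sense of
Section~\ref{sec:many}. A refinement by fewer than $2\mu$ levels is followed
by an exposure. Hence there are at most $j_*=2d+8d^2$ moves.

We choose the area parameters forward. Put $s_0=3$ and $A_0=A_*+2d$. By
Lemma~\ref{lem:patch}(ii), cells accepted at stage $j$ have area at least
$\La^{-A_j'}$ with tolerance $C_0s_j$, for some exponent $A_j'$. Let $A_{j+1}$
be the exponent $B$ that Proposition~\ref{prop:persist} assigns to $A_j'$,
and put $s_{j+1}=C_0s_j+1$. We then choose the list sizes backward. Put
$M_{j_*}=\La$, and let $M_j$ be a power of $\La$ for which the proposition
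yields $M_{j+1}$ cells. Finally set
\[
 M=\La^{24d+2}M_0,\qquad Q=\La^{24d+1}M^{16d^2}.
\]
All exponents here depend only on $d$. We require $\gamma$ to be so small
that $Q\le2^\mu$.

\paragraph{The search.}
Find all marked districts. Starting from them, run breadth-first search in
the adjacency graph of marked cells. Stop when the search is exhausted or $Q$
cells have been visited. If a cell of level $T$ was visited, return a cut in
it. Otherwise run the descent from the window of every visited cell, with
every allowed type, and return any cut found.

\begin{prop}[Success of the search]\label{prop:success}
The search finds a cut with probability $1-O(N^{-D})$, for every fixed $D$.
\end{prop}
\begin{proof}
There are polynomially many windows and types. In a descent, the retained
list and the next move are measurable with respect to the current
$\G_{t,E}$. By a union bound, we may assume that the configuration is
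typical, that Lemma~\ref{lem:tolerance} holds for all windows and admissible
types, and that Proposition~\ref{prop:persist} holds at every move of every
possible descent.

If the breadth-first search is exhausted, it reaches level $T$ by
Proposition~\ref{prop:chain}. Suppose that it visits $Q$ cells, and let
$\mathcal V_t$ be the set of visited cells of level $t$. We claim that some
window contains more than $M$ of them. Assume the contrary. For $t<2\mu$ the
windows correspond to districts, so $|\mathcal V_t|\lesssim\La^{24d}M$.
For $t\ge2\mu$, join level zero to a cell of $\mathcal V_t$ by a path of at
most $Q$ visited cells. After its last visit to level $t-\mu$, this path
travels a distance $O(Q\rho_{t-\mu})=O(\rho_{t-2\mu})$. Its end thus lies in
one of $O(1)$ windows near a cell of $\mathcal V_{t-\mu}$, and
$|\mathcal V_t|\lesssim M|\mathcal V_{t-\mu}|$. It follows that
\[
 \sum_t|\mathcal V_t|\lesssim\La^{24d}M^{16d^2}\log N=o(Q),
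\]
a contradiction.

In the window just found, at least $M/2^d\ge\La^{24d+1}M_0$ cells are marked
with the same type $E$. By~\eqref{eq:marked} and Lemma~\ref{lem:tolerance},
the descent with this type starts with a full list of $M_0$ cells. By
Proposition~\ref{prop:persist}, every later list is full. The last one
contains a cut.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose a dyadic number $h\asymp N^{-1/(2d)}$. For both bases and each color,
distribute the points among the $O(\sqrt N)$ boxes of side $h$ meeting the
unit ball. Store their lists and counts. This takes $O(N)$ operations.

Assume that the configuration is typical. For $r\ge h$, a value of
$\widehat F^r$ is computed from the counts in $\sqrt N\La^{O(1)}$ operations,
as is each $\widehat\lambda_i$. For $r<h$, use the counts for boxes farther
than $C\La^2h$ from the hyperplane and scan the other lists. By
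Lemma~\ref{lem:typical}(b) and~\eqref{eq:lambda}, these lists contain
$O(\La^4hN)$ points. Each $\widehat\theta_q$ is a sum of $\La^{O(1)}$
integrals of polynomials over polytopes of bounded complexity. The set
$K\cap\Sigma_E$ is obtained by scanning, for the colors in $E$, the lists
within $C(\rho+h)$ of $H_{x_K}$ and forming an arrangement of $\La^{O(1)}$
hyperplanes. One test therefore costs at most $N^{1-1/(2d)}\La^{O(1)}$.

The breadth-first search uses $O(Q)$ tests. Each of the $O(Q)$ descents uses
at most $N^{1/(8d)}\La^{O(1)}$ tests. The work after bucketing is thus at most
\[
 N^{1-3/(8d)}\La^{O(1)}.
\]
The exponent of $\La$ depends only on $d$; the degree $k$ affects only
constant factors. We now fix $\gamma$ so small that this bound is
$O(N^{1-1/(4d)})$, that $Q\le2^\mu$, and that $\La^{21}h\le1$ for large $N$.

Run the search for at most $CN$ operations and verify its answer by counting.
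If it fails, try all hyperplanes spanned by input points, or a hyperplane
containing all of them. This finds a cut of any input in $O(N^{d+1})$
operations. Proposition~\ref{prop:success} proves (i). Taking $D=d$ gives
expected cost $O(N)$ for $\sigma\ge N^{-\gamma}$. For smaller $\sigma$ we have
$N^{d+1}\le\sigma^{-(d+1)/\gamma}$, which proves (ii).
\end{proof}

\begin{remark}[Scope of the bound]
Replacing integer parts by binary search gives expected cost
$O(N\log N+\sigma^{-C})$ with arithmetic and comparisons alone. The proof
gives a very small $\gamma$ and very large constants, and we make no claim of
practical efficiency. The cut is exact for the perturbed points; the theorem
does not improve the worst-case bound for unperturbed inputs.
\end{remark}

\end{document}
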